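# The Limiting Error of $\ell_p$ Slack Norm Support Vector Data Description with Negative Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_p$ slack norm support vector data description (SVDD) encloses positive objects in a hypersphere, keeps labelled negative objects outside it, and charges the $p$-th power of each violation. We determine what this method learns from overlapping classes with a Gaussian kernel of non-vanishing width. For class densities bounded above and below on a ball, in any dimension, the description does not converge to a set. Near a point with posterior probability $\eta$ it occupies an explicit fraction $a_p(\eta)$ of the space.

With equal class costs, the limiting error is the nearest-neighbour error of Cover and Hart when $p=1$, and it increases to $1/2$ as $p\to\infty$. Label noise of level $\epsilon$ causes an error of order $\epsilon^{1/(2p-1)}$. For example, 1% noise gives limiting errors of 2.0%, 14.9% and 25.0% for $p=1,2,3$. The training error and the fraction of support vectors have the same limit.

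## 1. Introduction

One-class classification seeks a region that contains the normal objects and little else. The SVDD of Tax and Duin [1] takes this region to be the preimage of a ball in a kernel feature space. When labelled anomalies are available, it also asks them to lie outside the ball. Violations are charged linearly. Arashloo [2] replaced the linear charge by a $p$-th power and treated $p\ge1$ as a tuning parameter. The reported gains were particularly large with negative samples.

With negative samples the method resembles a two-class support vector machine, so one might expect it to approach the Bayes rule. However, both classes are measured against the same sphere, with no margin between them. If the classes overlap, the loss is made small by a sphere that passes very close to every object. The decision function then collapses towards zero, and labels are assigned by the sign of what remains. *Which classifier is left, and how does it depend on $p$?*

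In this work we answer this question. For $0\le a\le1$ put
$$I_p(a)=\int_0^{\pi a}(\cos u-\cos\pi a)^{p-1}\,du .$$
This function is continuous and strictly increasing, with $I_p(0)=0$. For $\eta\in[0,1]$, let $a_p(\eta)$ be the unique solution $a$ of
$$\eta\, I_p(1-a)=(1-\eta)\,I_p(a). \tag{1}$$
We show that, with equal costs, the method behaves in the limit like a randomised rule that accepts an object of posterior probability $\eta$ with probability $a_p(\eta)$.

### 1.1. Contributions

- For every $p>1$ and every dimension, we prove the law (1) for measurable class densities bounded above and below on a ball. The description breaks into shells, and the posterior determines their relative thickness.
- For the original method ($p=1$), we prove the law for every distribution with a density and finite moments.
- We show that the limiting error and the limiting fraction of support vectors coincide and, with equal costs, increase with $p$.
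- We find the exact exponent and constant with which label noise is amplified. Retuning the radius does not improve the exponent.

### 1.2. Organisation

Section 2 discusses related work. Section 3 sets up the problem. Section 4 states and proves the main theorem. Section 5 derives its consequences and discusses its scope, and Section 6 concludes.

## 2. Prior work

Work on SVDD has mostly concerned its formulation. Convexity and the squared penalty are treated in [3], and general $p$ in [2]. Other variants insert a margin between the classes [4, 5, 6]. These solve a different problem from the one studied here.

On the statistical side, [2] bounds the probability of a violation larger than a fixed positive margin. Campi and Garatti [7] bound the risk of one-class SVDD by an observed count of constraints. Neither result identifies a limiting error. Vert and Vert [8] find the limit of the one-class SVM with a linear penalty, vanishing width and no negative samples. The consistency of ordinary SVMs [9] relies on a calibrated loss, and a loss without a margin is not calibrated [10]. This explains why the usual proofs fail, but it does not determine the sign of the regularised minimiser.

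Limiting errors between the Bayes error and chance are familiar for rules that interpolate their training data [11, 12]. The mechanism here is different, since training and test errors agree. Our argument for $p=1$ balances the two kinds of mistakes, in the spirit of moment matching for the perceptron [13].

For $p>1$, the closest results concern extremal polynomials for symmetric norms on an interval, which are asymptotically modulated cosines [14, 15]. Our loss is asymmetric in the sense of [16], and (1) defines an $L^p$-quantile [17] of the arcsine law. The problem is also multivariate and penalised, with no prescribed degree or leading coefficient. We borrow ideas from two-scale convergence [18], compensated compactness [19] and the monotonicity method [20]. To our knowledge, the limiting error of SVDD with negative samples has not been published for any $p$.

## 3. Methodology

We first rewrite the optimisation problem, then state the assumptions and describe the kernel space.

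### 3.1. Preliminaries

Let $\kappa(x,z)=\exp(-|x-z|^2/2\sigma^2)$ on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. For a centre $w\in\mathcal H$, write $f(x)=\|\phi(x)-w\|^2$. Given objects $x_i$ with labels $y_i=\pm1$, the method of [2] solves
$$\min_{R,w,\zeta}\ R^2+c_1\sum_{y_i=1}\zeta_i^p+c_2\sum_{y_i=-1}\zeta_i^p
\quad\text{s.t.}\quad y_i\big(f(x_i)-R^2\big)\le\zeta_i,\quad \zeta_i\ge0. \tag{2}$$
It labels as positive the points of the description $\mathcal D_n=\{f\le R^2\}$.

Put $\gamma=c_2/c_1$, $\lambda=2^pnc_1$ and $b=(1+\|w\|^2-R^2)/2$. The decision function is $h=(f-R^2)/2=b-w$. Up to a constant, the objective becomes
$$\Phi(w,b)=\|w\|^2-2b+\lambda\widehat\ell(h),\qquad \widehat\ell(h)=\frac1n\sum_i\ell(y_i,h(x_i)),$$
where $\ell(1,s)=s_+^p$ and $\ell(-1,s)=\gamma s_-^p$. We minimise the convex function $\Phi$ without the constraint $R^2\ge0$, which Theorem 3 shows to be inactive. At a minimiser,
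$$w=\sum_i\beta_i\phi(x_i),\qquad \beta_i\in\frac{\lambda}{2n}\,\partial_s\ell(y_i,h(x_i)). \tag{3}$$
The support vectors are the objects with $\beta_i\ne0$.

### 3.2. Statistical setting

The pairs $(x_i,y_i)$ are i.i.d., with $\mathbb P(x\in E,\,y=\pm1)=\int_E\rho_\pm$. Both classes have positive probability. Let $\rho=\rho_++\rho_-$ and $\eta=\rho_+/\rho$, and let $\mathbb P_n$ be the empirical measure. We use one of two assumptions.

- **(B)** The densities $\rho_\pm$ vanish outside a ball and lie between two positive constants on it. After translating and rescaling, this is the closed unit ball $B$.
- **(M)** All moments of $|x|$ are finite.

The numbers $p$ and $\gamma$ are fixed. The other parameters may depend on $n$ and on the data, provided that for all large $n$
$$\sigma_0\le\sigma\le\sigma_1,\qquad n^{-1+\varepsilon_0}\le c_1\le n^{1/\varepsilon_0}, \tag{4}$$
with fixed positive $\sigma_0,\sigma_1,\varepsilon_0$. This includes constant costs and the width rule of [2], namely half the mean pairwise distance. Below, $c$ and $C$ denote positive constants independent of $n$, and estimates are asserted for large $n$.

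### 3.3. Kernel space representation

Let $E(x)=\exp(|x|^2/2\sigma^2)$. By [21], the map $w\mapsto W=Ew$ is an isometry of $\mathcal H$ onto the space $\mathcal F$ of power series $V=\sum_\alpha v_\alpha x^\alpha$ with
$$\|V\|_{\mathcal F}^2=\sum_\alpha\sigma^{2|\alpha|}\alpha!\,v_\alpha^2<\infty .$$
Write $V_j$ for the homogeneous part of degree $j$. The Cauchy–Schwarz inequality gives $|V_j(z)|\le\|V_j\|_{\mathcal F}|z|^j/(\sigma^j\sqrt{j!})$ on $\mathbb C^d$.

Let $\mathbb S$ be the unit sphere with its uniform probability measure. Each $V_j$ is an orthogonal sum of terms $|x|^{j-l}Y_l$, where $Y_l$ is harmonic and homogeneous of degree $l\le j$ and $j-l$ is even. Moreover,
$$\big\||x|^{j-l}Y_l\big\|_{\mathcal F}^2=\nu_{j,l}\int_{\mathbb S}Y_l^2,\qquad
\nu_{j,l}=(2\sigma^2)^j\,\frac{\Gamma(\frac{j-l}2+1)\,\Gamma(\frac{j+l+d}2)}{\Gamma(\frac d2)}. \tag{5}$$
For $j=l$ see [22, Chapter 5]. The general case follows because multiplication by $|x|^2$ is adjoint to $\sigma^4\Delta$. By Stirling's formula, for fixed $l$ and uniformly in $\sigma$,
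$$\nu_{j,l}/\nu_j\to1\quad(j\to\infty),\qquad\text{where }\ \nu_j=C_d\,\sigma^{2j}j!\,(j+1)^{(d-1)/2}. \tag{6}$$
Formula (5) also gives $\|E_{2k}\|_{\mathcal F}^2\asymp(k+1)^{d/2-1}$, and hence $\|E_{\le D}\|_{\mathcal F}^2\asymp D^{d/2}$.

We shall work with $H=Eh=bE-W$, which has the same sign as $h$.

## 4. Generalisation error limit

**Theorem 1.** *Assume (4). Suppose either that $p>1$ and (B) holds, or that $p=1$ and (M) holds. Where $\rho>0$, put*
$$a(x)=a_p\Big(\frac{\rho_+(x)}{\rho_+(x)+\gamma\rho_-(x)}\Big).$$
*With probability one, any solutions of (2) have the following properties.*

1. *For every bounded measurable $g$, $\ \int_{\mathcal D_n}g\rho\to\int a\,g\rho$.*
2. *The test error, the training error and the fraction of support vectors all converge to*
$$\mathcal E_p=\int\big((1-a)\rho_++a\rho_-\big).$$
3. *If $p>1$, there are even integers $N\asymp\log n/\log\log n$ with the following property. Every subsequence has a further subsequence and a measurable phase $\varphi$ for which $\mathcal D_n\cap B$ differs by a set of vanishing volume from*
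$$\{x\in B:\ \cos(N\arccos|x|+\varphi(x))\ge\cos\pi a(x)\}.$$

We first recall four classical results used in the proof.

**Theorem 2.** *Let $P$ be a polynomial of degree at most $M\geq1$ on $\mathbb R^d$.*

*(a) [23] If $A$ is a subset of positive volume of a ball $B'$, then $\sup_{B'}|P|\le(4d|B'|/|A|)^M\sup_A|P|$.*

*(b) [24] $\sup_B|\nabla P|\le M^2\sup_B|P|$. Consequently $\sup_B|P|\le CM^{2d}\|P\|_{L^p(B)}$.*

*(c) (F. and M. Riesz [25, Chapter 17].) An integrable periodic function whose Fourier coefficients vanish at all large positive indices is either zero a.e. or non-zero a.e.*

*(d) [26] For measurable classes $\mathcal C_n$ of VC dimension $O(\sqrt n)$, $\ \sup_{\mathcal C_n}|\mathbb P_n-\mathbb P|\to0$ almost surely.*

Probability enters the proof only through laws of large numbers and a bound on $\max_i|x_i|$. We fix a sample sequence for which these hold. It then suffices to prove each limit along a further subsequence of an arbitrary subsequence. In particular, we may assume $\sigma\to\sigma_*$.

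### 4.1. Reduction to polynomials

Let $m=\lceil C_0(\log n+\max_{i\le n}|x_i|^2)\rceil$ and $M=2\lceil C_1m^2\rceil$, where $C_0$ and $C_1$ are large constants. Under (M), the Borel–Cantelli lemma gives $M=n^{o(1)}$. Under (B), $M\asymp\log^2n$.

**Theorem 3.** *Let $p\ge1$ and assume (M).*

*(a) Minimisers of $\Phi$ exist. They satisfy $cm^{-d/2}\le b\le8$, $\|w\|\le4$, $\lambda\widehat\ell(h)\le16$ and $R^2>0$.*

*(b) The Taylor polynomial $P=H_{\le M}$ is non-zero. On any fixed ball $B'\supseteq B$,*
$$\|H-P\|_{C^2(B')}\le(CM^{-1/4})^M\sup_{B'}|P|.$$

*(c) $\mathbb P_n(h=0)\to0$. For each box $Q$, possibly unbounded, $(\mathbb P_n-\mathbb P)(x\in Q\cap\mathcal D_n,\ y=\pm1)\to0$.*

**Proof.** (a) If $\Phi\le0$, then $\|w\|^2+\lambda\widehat\ell(h)\le2b$. If also $b\ge8$, then $|w(x)|\le\sqrt{2b}\le b/2$, so $h\ge b/2$ everywhere. This gives $\lambda\widehat\ell(h)\ge\lambda\,\mathbb P_n(y=1)\,b/2>2b$, a contradiction. Thus $\{\Phi\le0\}$ is bounded, which proves existence and the upper bounds.

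Next take $g=E_{\le2m}/E\in\mathcal H$. The number $1-g(x)$ is the probability that a Poisson variable of mean $|x|^2/2\sigma^2$ exceeds $m$. Hence $0\le1-g(x_i)\le2^{-m}E(x_i)\le1/\lambda$ when $C_0$ is large. It follows that $\Phi(tg,t)\le t^2\|g\|^2-t$ for $0\le t\le1$. Choosing $t=1/(2\|g\|^2)$ and using $\Phi\ge-2b$, we obtain $b\ge1/(8\|g\|^2)\ge cm^{-d/2}$.

Finally, take two disjoint closed balls of positive $\rho_+$-mass. Their images under $\phi$ are uniformly separated, so $f\ge c$ throughout one of them. If $R^2\le0$, then $\widehat\ell(h)\ge c$, contradicting $\lambda\widehat\ell(h)\le16$. Therefore (2) and $\Phi$ have the same minimisers.

(b) By (a) and Section 3.3,
$$|H_j(z)|\le C(j+1)^d\,\frac{|z|^j}{\sigma^j\sqrt{j!}}\qquad(z\in\mathbb C^d). \tag{7}$$
Summing and applying Cauchy's estimates gives $\|H-P\|_{C^2(B')}\le C^M/\sqrt{M!}$.

Put $D=M/2$. For large $C_1$, we have $\|H_{\le D}\|_{\mathcal F}\ge cbD^{d/4}-4\ge1$. The monomial coefficients of $P$ are at most $C^M\sup_B|P|$, by Chebyshev expansion on an inscribed cube. Hence $1\le C^M\sqrt{D!}\,\sup_B|P|$. The claim follows from $D!/M!\le D^{-D}$.

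(c) On $B'$, the functions $H$ and $P$ have the same non-zero sign outside the set
$$\{|P|\le(CM^{-1/4})^M\sup\nolimits_{B'}|P|\}.$$
By Theorem 2(a), this set meets $B'$ in volume $O(M^{-1/4})$. Polynomial sublevel sets of degree at most $n^{1/(2d)}$ have VC dimension $O(\sqrt n)$. Theorem 2(d) therefore applies to the exceptional set and to $\{P\le0\}$, intersected with $B'$, a box and a label. Now let $B'$ increase to $\mathbb R^d$. $\square$

By (3), an object with $h(x_i)\ne0$ is a support vector exactly when it is misclassified. Thus Theorem 3(c) shows that part 1 of Theorem 1 implies part 2.

### 4.2. The linear penalty

Let $p=1$. Pass to a subsequence on which $\mathbf 1_{\mathcal D_n}\to a_*$ weak-$*$ in $L^\infty(\mathbb R^d)$. Let $\mu_n$ be the signed measure with mass $2\beta_i/\lambda$ at $x_i$. Each mass is at most $(1+\gamma)/n$ in absolute value. When $h(x_i)\ne0$, it equals $1/n$ at a rejected positive, $-\gamma/n$ at an accepted negative, and zero otherwise.

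By Theorem 3(c), $\mu_n(Q)\to\int_Qg_*$ for every box $Q$, where $g_*=(1-a_*)\rho_+-\gamma a_*\rho_-$. The measures $|\mu_n|$ are tight, so for every $z$,
$$\int e^{-|x-z|^2/2\sigma_*^2}g_*(x)\,dx=\lim\int\kappa(x,z)\,d\mu_n(x)=\lim\frac{2w(z)}\lambda=0.$$
Convolution with a Gaussian is injective on $L^1$, so $g_*=0$. Since $a_1(\eta)=\eta$, this proves Theorem 1 for $p=1$.

### 4.3. The scale of the decision function

For $p>1$ the weights $\beta_i$ depend on the size of $h$, so balancing them no longer determines its sign. We must find the shape of $h$ itself.

From now on, $p>1$, $q=p/(p-1)$ and (B) holds. Unless indicated otherwise, integrals and Lebesgue spaces refer to $B$. Define
$$\delta=\|H\|_{L^p},\qquad U_n=H/\delta,\qquad \Psi_n(x)=\Psi(x,U_n(x)),$$
$$\Psi(x,s)=e^{-p|x|^2/2\sigma_*^2}\big(\rho_+(x)s_+^{p-1}-\gamma\rho_-(x)s_-^{p-1}\big).$$
By (B), $\Psi_n$ is bounded in $L^q$ and $\int\Psi_nU_n\asymp1$.

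Call a sequence of functions *regular* if it is bounded in $L^p$ and lies within uniform distance $O(1/n)$ of polynomials of degree at most $M$ on $B$. By Theorems 2(b) and 3(b), $U_n$ is regular and $\|U_n\|_{C^2(B)}\le(\log n)^C$.

**Theorem 4.** *We have $(\log n)^{-C}\le\lambda\delta^p\le C$. For every regular sequence $V_n\in\mathcal F$,*
$$\int\Psi_nV_n=\frac{2}{p\lambda\delta^{p-1}}\langle W,V_n\rangle_{\mathcal F}+o(1). \tag{8}$$

**Proof.** Consider all triples $(\sigma,P,Q)$ in which $\sigma\in[\sigma_0,\sigma_1]$ and $P,Q$ are polynomials of degree at most $\log^3n$, bounded on $B$ by $(\log n)^{6d+1}$. They have a $1/n$-net of cardinality $\exp((\log n)^C)$.

The functions $E(x)^{-p}\,\partial_s\ell(y,P(x))\,Q(x)$ are bounded by $(\log n)^C$. They are Hölder continuous in the triple, with constant $(\log n)^C$. By Hoeffding's inequality and the Borel–Cantelli lemma, their empirical means differ from their expectations by $o(1)$, uniformly and almost surely. Hence, simultaneously for all regular sequences,
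$$\frac1{pn}\sum_iE(x_i)^{-p}\,\partial_s\ell(y_i,U_n(x_i))\,V_n(x_i)=\int\Psi_nV_n+o(1).$$
Together with (3), this proves (8).

Taking $V_n=U_n$ in the last display gives $\widehat\ell(h)\asymp\delta^p$, so $\lambda\delta^p\le C$. Thus $\sup_B|h|\le n^{-c}$, and $\|w\|\ge b-h(0)\ge(\log n)^{-C}$.

For the lower bound, let $\mathcal L=\sigma^2\Delta+2x\cdot\nabla$. Direct differentiation gives
$$\mathcal L_x\kappa(x,z)=\Big(-d+\frac{|z|^2-|x|^2}{\sigma^2}\Big)\kappa(x,z).$$
Evaluate at $(x_i,x_j)$, multiply by $\beta_i\beta_j$ and sum. The antisymmetric term cancels. Since $\mathcal Lh=-\mathcal Lw$, we obtain
$$d\,\|w\|^2=\sum_i\beta_i\,\mathcal Lh(x_i)\le\lambda\delta^p(\log n)^C.\qquad\square$$

### 4.4. The frequency of the decision function

Put $s_k=(2\sigma)^{-k}/\sqrt{k!}$, and let $N=N_n$ be the largest even integer with $s_N\ge\delta$. Theorem 4 gives $\log(1/\delta)\asymp\log n$, so $N\asymp\log n/\log\log n$. For each fixed integer $J$,
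$$s_{N+J}/\delta=O(N^{1-J/2}),\qquad \delta/s_{N-J}=O(N^{-J/2}),\qquad \lambda\delta^p\ge N^{-C}. \tag{9}$$
We next show that, along each diameter, Chebyshev components of degree well above $N$ are negligible in $U_n$, while those well below $N$ are almost unpenalised.

Call a sequence of real entire functions $V_n$ *admissible* if it is bounded in $L^p$ and its homogeneous parts satisfy
$$\sup_{\mathbb S}|V_{n,j}|\le\frac{C(j+1)^d}{\delta\,\sigma^j\sqrt{j!}} .$$
Admissible sequences are regular, and $U_n$ is admissible by (7).

A function has *angular degree* at most $L$ if its restriction to each sphere about the origin is a sum of spherical harmonics of degree at most $L$. Let $\mathcal P_{k,L}$ be the space of polynomials of degree at most $k$ and angular degree at most $L$. Write $\theta(x)=\arccos|x|$, and let $\rightharpoonup$ denote weak convergence.

**Theorem 5.** *Let $V_n$ be admissible.*

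*(a) $e^{-\mathrm ikN\theta}V_n\rightharpoonup0$ for each integer $k$ with $|k|\ge2$. Also $e^{-\mathrm iN\theta}V_n(t\,\cdot)\rightharpoonup0$ for $0<t<1$.*

*(b) If $e^{-\mathrm iN\theta}V_n\rightharpoonup A$, then on almost every diameter of $B$ the function $A$ is either zero a.e. or non-zero a.e.*

*For each $L$, the following hold for all sufficiently large fixed $J$.*

*(c) If $V_n$ has angular degree at most $L$, there are $P_n\in\mathcal P_{N+J,L}$ with $\sup_B|V_n-P_n|\to0$.*

*(d) If $Q_n\in\mathcal P_{N-J,L}$ is bounded in $L^p$, then $\int\Psi_nQ_n\to0$. In particular, $\Psi_n\rightharpoonup0$.*

**Proof.** For $\omega\in\mathbb S$, let $\widehat V(k,\omega)$ be the $k$-th Fourier coefficient of the even function $\vartheta\mapsto V(\omega\cos\vartheta)$. Expanding powers of the cosine gives, for $k\ge0$,
$$|\widehat V_n(k,\omega)|\le\frac{Cs_k}{\delta}\sum_{i\ge0}\frac{(k+2i+1)^d}{(2\sigma)^{2i}\,i!}\cdot\frac{\sqrt{k!\,(k+2i)!}}{(k+i)!}\le C(k+1)^d\,\frac{s_k}\delta. \tag{10}$$
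Here we used $k!\,(k+2i)!/((k+i)!)^2\le\binom{2i}i\le4^i$. For $V_n(t\,\cdot)$, the bound gains a factor $t^k$.

Let $\varpi(\vartheta)=\cos^{2d}\vartheta\,\sin^2\vartheta$ and $\widetilde V(\vartheta,\omega)=\varpi(\vartheta)V(\omega\cos\vartheta)$. By polar coordinates, $V\mapsto\widetilde V$ is bounded from $L^p(B)$ to $L^p([0,2\pi]\times\mathbb S)$. The restriction of $\widetilde V$ to $0<\vartheta<\pi/2$, where $\vartheta=\theta$, determines $V$.

(a) The weight $\varpi$ is a trigonometric polynomial of degree $2d+2$. By (9) and (10), the Fourier coefficients of $\widetilde V_n$ at indices of modulus at least $N+4d+5$ tend uniformly to zero. For the dilated sequence, so do those at $N+j$ for each fixed integer $j$. Testing against trigonometric polynomials proves both claims.

(b) Let $\widetilde A$ be a weak limit point of $e^{-\mathrm iN\vartheta}\widetilde V_n$. Its Fourier coefficients in $\vartheta$ vanish from index $4d+5$ onwards, so Theorem 2(c) applies for almost every $\omega$. For $0<\vartheta<\pi/2$ it equals $\varpi(\vartheta)A(\omega\cos\vartheta)$. Since $N$ is even, $\widetilde A(\vartheta+\pi,\omega)=\widetilde A(\vartheta,-\omega)$. The same alternative therefore holds on both halves of a diameter.

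(c) Let $L'\ge L$ be even, and write
$$V_n(r\omega)=\sum_{j<L'}V_{n,j}(r\omega)+r^{L'}\sum_{j\ge0}V_{n,j+L'}(\omega)\,r^j .$$
Expand the last series in Chebyshev polynomials $T_k(r)$. Its coefficients obey (10), so truncation at $k=N+J-L'$ causes an error $O(N^{d+1-(J-L')/2})$.

Each retained term is a combination of functions $r^jY_l(\omega)$ with $j\ge L\ge l$ and $j-l$ even. These are polynomials in $x=r\omega$.

(d) The coefficient of $r^j$ in $T_k(r)$, where $j=k-2i$, has modulus at most $2^j\binom{k-i}i$. By log-convexity of the factorial,
$$\sigma^j\sqrt{j!}\;2^j\binom{k-i}{i}=\frac1{s_k}\cdot\frac{(2\sigma)^{-2i}}{i!}\cdot\frac{(k-i)!}{\sqrt{k!\,j!}}\le\frac C{s_k}.$$
Theorem 2(b) gives $\sup_B|Q_n|\le CN^{2d}$. Expanding in Chebyshev polynomials on each diameter therefore yields
$$\sigma^j\sqrt{j!}\,\sup_{\mathbb S}|Q_{n,j}|\le CN^{2d+1}/s_{N-J}.$$
By (5) and (6), $\|Q_n\|_{\mathcal F}\le CN^{3d+2}/s_{N-J}$. Now (8), (9) and $\|W\|_{\mathcal F}\le4$ give $\int\Psi_nQ_n=O(N^{C-J/2})+o(1)$, where the exponent $C$ does not depend on $J$. The last assertion follows because polynomials are dense in $L^p$. $\square$

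Pass to a subsequence on which
$$U_n\rightharpoonup G,\qquad e^{-\mathrm iN\theta}U_n\rightharpoonup A\quad\text{in }L^p,\qquad\qquad e^{-\mathrm iN\theta}\Psi_n\rightharpoonup\Xi\quad\text{in }L^q.$$
By Theorem 5, only boundedly many frequencies contribute to the integral of $\Psi_n$ against an admissible sequence of bounded angular degree. This lets us pass to the limit in that integral.

**Theorem 6.** *Let $V_n$ be admissible, of angular degree at most a fixed $L$, with $e^{-\mathrm iN\theta}V_n\rightharpoonup A_V$. Then*
$$\int\Psi_nV_n\to2\operatorname{Re}\int\overline\Xi A_V .$$

**Proof.** Choose $J$ and $P_n$ as in Theorem 5(c) and (d). It suffices to treat $P_n$. For $P\in\mathcal P_{N+J,L}$, define its vector of leading coefficients by
$$v(P)=\big(\widehat P(N+j,\cdot)\big)_{-J<j\le J}.$$
These vectors lie in a finite-dimensional space independent of $n$. If $v(P)=0$, then $P\in\mathcal P_{N-J,L}$.

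The vectors $v_n=v(P_n)$ are bounded. Indeed, the Fourier coefficients of $\widetilde P_n$ are bounded in $L^1(\mathbb S)$. The one at index $k+2d+2$ equals $-2^{-2d-2}\widehat P_n(k,\cdot)$ plus a fixed combination of higher coefficients of $P_n$. Boundedness follows by descending induction from $k=N+J$.

For a fixed index $k$ of the subsequence and large $n$, put
$$Q_{n,k}(x)=2\,T_{N_n-N_k}(|x|)\,P_k(x)=2\cos\big((N_n-N_k)\theta\big)P_k(x).$$
Since $N_n-N_k$ is even, $Q_{n,k}\in\mathcal P_{N_n+J,L}$. Also $v(Q_{n,k})=v_k$, and $|Q_{n,k}|\le2|P_k|$ on $B$. By the definition of $\Xi$,
$$\Lambda_k:=\lim_n\int\Psi_nQ_{n,k}=2\operatorname{Re}\int\overline\Xi\,e^{-\mathrm iN_k\theta}P_k .$$

Choose a basis $v_{k_1},\dots,v_{k_r}$ of the span of all the $v_n$, and write $v_n=\sum_i\tau_{n,i}v_{k_i}$. The coefficients are bounded. Applying Theorem 5(d) to $Q_{n,k}-\sum_i\tau_{k,i}Q_{n,k_i}$ gives $\Lambda_k=\sum_i\tau_{k,i}\Lambda_{k_i}$ for every $k$. Applying it to $P_n-\sum_i\tau_{n,i}Q_{n,k_i}$ gives
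$$\int\Psi_nP_n=\sum_i\tau_{n,i}\Lambda_{k_i}+o(1)=\Lambda_n+o(1).$$
Finally, $\Lambda_n\to2\operatorname{Re}\int\overline\Xi A_V$ by the definition of $A_V$. $\square$

### 4.5. The profile of the decision function

Define
$$U^*(x,u)=G(x)+2\operatorname{Re}\big(e^{\mathrm iu}A(x)\big),\qquad U_n^*(x)=U^*(x,N\theta(x)),$$
and let $\langle\cdot\rangle$ denote the mean over $u\in[0,2\pi]$.

We use the following averaging principle. Let $g(x,u)$ be measurable in $x$, continuous and periodic in $u$, with $\sup_u|g|\in L^r$ for some $1\le r<\infty$. By dominated convergence, its Fejér means in $u$ converge to it in the norm $\|\sup_u|\cdot|\|_{L^r}$. The Riemann–Lebesgue lemma then gives $g(x,N\theta(x))\rightharpoonup\langle g\rangle$ in $L^r$.

We also use the angular smoothing operator
$$\mathsf SV(r\omega)=c_L\int_{\mathbb S}(1+\omega\cdot\omega')^L\,V(r\omega')\,d\omega',\qquad \mathsf S1=1.$$
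It is a contraction on $L^p$ and $L^q$, and tends strongly to the identity as $L\to\infty$. It commutes with multiplication by radial functions. It multiplies spherical harmonics of degree $l$ by a number in $[-1,1]$, which is zero for $l>L$. Hence it is a self-adjoint contraction on $\mathcal F$. It also preserves admissibility.

**Theorem 7.** *$U_n-U_n^*\to0$ in measure, and $A$ is not the zero function. Almost everywhere,*
$$\langle\Psi(x,U^*)\rangle=0,\qquad \Xi=\langle e^{-\mathrm iu}\Psi(x,U^*)\rangle . \tag{11}$$

**Proof.** Since $E$ is radial, $(I-\mathsf S)U_n=-(I-\mathsf S)W/\delta$. As $\langle W,(I-\mathsf S)W\rangle_{\mathcal F}\ge0$, identity (8) gives $\int\Psi_nU_n\le\int\Psi_n\mathsf SU_n+o(1)$. Apply Theorem 6 to $\mathsf SU_n$ and then let $L\to\infty$. This yields
$$0<c\le\limsup_n\int\Psi_nU_n\le2\operatorname{Re}\int\overline\Xi A=\lim_n\int\Psi_nU_n^*, \tag{12}$$
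where the last equality uses $\Psi_n\rightharpoonup0$. In particular, $A\not\equiv0$.

By Theorem 5(a) and the definitions of $G$ and $A$, we have $e^{-\mathrm ikN\theta}(U_n-U_n^*)\rightharpoonup0$ for every integer $k$. Approximating $\Psi(x,U^*(x,u))$ by its Fejér means therefore gives $\int\Psi(x,U_n^*)(U_n-U_n^*)\to0$. Combining this with (12),
$$\limsup_n\int\big(\Psi(x,U_n)-\Psi(x,U_n^*)\big)(U_n-U_n^*)\le0 .$$
By (B), $\ (\Psi(x,s)-\Psi(x,t))(s-t)\ge c\,(|s|^{p-2}s-|t|^{p-2}t)(s-t)\geq0$. The middle expression is bounded away from zero when $t$ is bounded and $|s-t|$ is bounded away from zero. Since $|U_n^*|\le|G|+2|A|$, convergence in measure follows.

Consequently, $\Psi_n-\Psi(x,U_n^*)$ tends to zero in measure. It is bounded in $L^q$, so it also tends to zero in $L^1$. The averaging principle now gives (11). $\square$

Where $A=0$, the first identity in (11) forces $G=0$, and then $\Xi=0$. Where $A\ne0$, the two identities give
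$$2\operatorname{Re}\,\overline\Xi A=\langle\Psi(x,U^*)\,U^*\rangle>0. \tag{13}$$
The profile determines the sign of $h$ only where $A\ne0$. We show that this is almost everywhere by comparing different diameters.

**Theorem 8.** *$A\ne0$ almost everywhere on $B$.*

**Proof.** Let $Z\subseteq\mathbb S$ be the symmetric set of directions on whose diameter $A$ vanishes a.e. By Theorem 5(b), it suffices to show that $Z$ is null. By Theorem 7, its complement has positive measure. Suppose that $Z$ does too. Averaging over the orthogonal group gives an orthogonal map $O$ such that the symmetric set
$$\Omega=\{\omega\notin Z:\ O\omega\in Z\}$$
has positive measure.

Put $\mathsf OV=V\circ O$, $\ \mathsf K=\mathsf S(I-\mathsf O)$ and $\mathsf K'=(I-\mathsf O^{-1})\mathsf S$. Then $\mathsf K'$ is the adjoint of $\mathsf K$, both in $\mathcal F$ and for integration over $B$. Let $\chi$ be a strictly positive even polynomial on $\mathbb S$, extended to be constant on rays. With $\mathsf DV(x)=V(x/2)$, define
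$$\Pi=\prod_{i=0}^{j_0-1}(I-2^i\mathsf D),\qquad \mathsf T=\mathsf K'\chi\,\Pi\,\mathsf K .$$
The operator $\Pi$ removes homogeneous parts of degree below $j_0$ and multiplies each remaining part by a number in $(0,1)$.

Take $j_0\ge L+\deg\chi$. If $V_j$ is a homogeneous polynomial of degree $j\ge j_0$ and angular degree at most $L$, then $\chi V_j$ is again a homogeneous polynomial of degree $j$. By (5) and (6), if $j_0$ is large enough,
$$\langle V_j,\chi V_j\rangle_{\mathcal F}\ge\nu_j\Big(\min\chi-\max_{l\le L}\Big|\frac{\nu_{j,l}}{\nu_j}-1\Big|\,\max\chi\Big)\int_{\mathbb S}V_j^2\ \ge0 .$$
The same formulas give $\|\chi V_j\|_{\mathcal F}\le C\|V_j\|_{\mathcal F}$. Thus $\mathsf T$ is bounded on $\mathcal F$ and $\langle W,\mathsf TW\rangle_{\mathcal F}\ge0$.

Since $\mathsf KE=0$, we have $\mathsf TU_n=-\mathsf TW/\delta$. This sequence is admissible and has angular degree at most $L$. By (8), $\int\Psi_n\mathsf TU_n\le o(1)$.

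The operator $\Pi-I$ is a combination of positive powers of $\mathsf D$. Theorem 5(a) therefore gives $e^{-\mathrm iN\theta}\mathsf TU_n\rightharpoonup\mathsf K'\chi\mathsf KA$. Apply Theorem 6 and then let $L\to\infty$ to obtain
$$\operatorname{Re}\int\chi\;\overline{(\Xi-\mathsf O\Xi)}\,(A-\mathsf OA)\le0 .$$
By bounded almost everywhere approximation, this also holds for $\chi=\mathbf 1_\Omega$. Almost everywhere on the cone over $\Omega$, however, $\mathsf OA=\mathsf O\Xi=0$ and $A\ne0$. This contradicts (13). $\square$

**Proof of Theorem 1 for $p>1$.** By Theorem 8 and (11), $U^*(x,\cdot)$ is non-constant and takes both signs for almost every $x$. We may therefore write
$$U^*(x,u)=2|A(x)|\,\big(\cos\pi a_*(x)-\cos(u+\varphi(x))\big),\qquad 0<a_*(x)<1 .$$
The first identity in (11) becomes $\rho_+I_p(1-a_*)=\gamma\rho_-I_p(a_*)$. By (1), $a_*=a$.

The function $U^*(x,\cdot)$ is non-positive on a fraction $a(x)$ of the circle and has only two zeros. Apply the averaging principle to continuous upper and lower approximations of indicator functions. It gives $\mathbf 1_{\{U_n^*\le0\}}\rightharpoonup a$ and
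$$\lim_{t\downarrow0}\ \limsup_n\big|\{|U_n^*|\le t\}\big|=0 .$$
Since $U_n-U_n^*\to0$ in measure, the sets $\{U_n\le0\}=\mathcal D_n\cap B$ and $\{U_n^*\le0\}$ differ by vanishing volume. This proves parts 1 and 3, and part 2 follows as noted in Section 4.1. $\square$

## 5. Consequences

### 5.1. The effect of the norm parameter

Under (B) we have $0<a<1$ on $B$. Hence the method fails to reach the Bayes error for every $p$ and $\gamma$, unless $\eta=1/2$ a.e.

To quantify the gap, we also consider the *label noise model*. Here $x$ has a density bounded above and below on $B$. Its clean label is an arbitrary measurable function of $x$, and this label is flipped independently with probability $\epsilon\in(0,1/2)$. The Bayes error is $\epsilon$.

**Theorem 9.** *Assume (B) and $c_1=c_2$.*

*(a) $\mathcal E_1=\mathbb E[2\eta(1-\eta)]$. Unless $\eta=1/2$ a.e., $\mathcal E_p$ is strictly increasing in $p$. It tends to $1/2$ as $p\to\infty$.*

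*(b) In the label noise model, $\mathcal E_p=\epsilon+(1-2\epsilon)a_p(\epsilon)$, and*
$$a_p(\epsilon)\sim\frac2\pi\left(\frac{\Gamma(p-\frac12)\,\Gamma(p+\frac12)}{\Gamma(p)^2}\;\epsilon\right)^{1/(2p-1)}\qquad(\epsilon\to0).$$

*(c) Suppose in addition that the two clean labels are equally likely. For any data-dependent thresholds $t_n$, the error of $\{f\le t_n\}$ has lower limit at least $\epsilon+(1-2\epsilon)a_p(\epsilon)/2$. The area under the ROC curve of $f$ has upper limit at most $1-\mathcal E_p^2$.*

**Proof.** (a) The first claim follows from $a_1(\eta)=\eta$.

Let $g$ be the arcsine density on $(-1,1)$, extended by zero. For $a\in(1/2,1)$ and $t=-\cos\pi a$, put
$$r_p=\frac{I_p(a)}{I_p(1-a)}=\frac{\int_0^\infty s^{p-1}g(t-s)\,ds}{\int_0^\infty s^{p-1}g(t+s)\,ds}>1 .$$
The function $s^{p-1}\big(g(t-s)-r_p\,g(t+s)\big)$ has integral zero over $s>0$. It is negative on $(0,1-t)$, positive on $(1-t,1+t)$ and zero beyond. Multiplying it by $s^{p'-p}$ with $p'>p$ makes the integral positive, so $r_{p'}>r_p$. Also $r_p^{1/p}\to(1+t)/(1-t)>1$.

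The ratio $r_p$ is increasing in $a$. Hence $a_p(\eta)$ decreases strictly to $1/2$ when $1/2<\eta<1$. The claims follow from $a_p(1-\eta)=1-a_p(\eta)$ and
$$\mathcal E_p=\tfrac12-2\,\mathbb E\big[(\eta-\tfrac12)(a_p(\eta)-\tfrac12)\big].$$

(b) The first formula holds because $\eta\in\{\epsilon,1-\epsilon\}$. With $\mathrm B$ denoting the beta function, $I_p(1)=2^{p-1}\mathrm B(\frac12,p-\frac12)$. As $a\to0$, we have $I_p(a)\sim2^{-p}\mathrm B(\frac12,p)(\pi a)^{2p-1}$. Substitute both into (1).

(c) The set $\{f\le t_n\}$ either contains $\mathcal D_n$ or is contained in it. It therefore retains all disagreements of $\mathcal D_n$ with the clean label on one of the two clean classes. These have limiting probability $a_p(\epsilon)/2$.

For the last claim, a rejected positive and an accepted negative are always ranked in the wrong order. Both class-conditional error rates tend to $\mathcal E_p$. $\square$

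For $p=2$ and $p=3$, equation (1) with $\eta=\epsilon$ reduces respectively to
$$\tan\pi a-\pi a=\frac{\pi\epsilon}{1-2\epsilon},\qquad\qquad a-\frac{3\sin2\pi a}{2\pi(2+\cos2\pi a)}=\epsilon .$$

**Table 1.** Limiting error under label noise, evaluated from Theorem 9(b).

| Bayes error $\epsilon$ | $p=1$ | $p=2$ | $p=3$ | $p\to\infty$ |
|---|---|---|---|---|
| 0.1% | 0.2% | 6.8% | 16.0% | 50% |
| 1% | 2.0% | 14.9% | 25.0% | 50% |
| 5% | 9.5% | 26.2% | 34.3% | 50% |

### 5.2. Discussion

The value $\mathcal E_1$ is the limiting error of the nearest-neighbour rule, and it is at most twice the Bayes error [11]. By Theorem 9(b), $p=1$ is the only exponent for which the limiting error is bounded by a constant multiple of the Bayes error.

These results are compatible with the generalisation bound of [2]. That bound concerns the event $y(f(x)-R^2)>\upsilon$ for a fixed $\upsilon>0$. Under (B) with $p>1$, we showed that $\sup_B|f-R^2|\to0$. The event therefore eventually has probability zero, while the misclassification probability tends to $\mathcal E_p$.

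The analysis has limits. For $p>1$ it uses a ball as the support and requires the classes to overlap throughout it. We make no claim for other supports, including data normalised to unit length as in the benchmarks of [2]. Vanishing kernel widths are not covered either. Finally, we prove no rate. The frequency $N$ grows very slowly, so the limit need not describe small datasets.

## 6. Conclusion

We determined the limiting behaviour of Gaussian $\ell_p$-SVDD with negative samples for classes that overlap on a ball. For $p>1$, the rescaled decision function approaches a shifted cosine whose offset balances the slack penalties of the two classes. This gives the acceptance law (1), independently of the dimension, the kernel width and the overall cost. With equal costs, increasing $p$ raises both the limiting error and the fraction of support vectors, and label noise is amplified with exponent $1/(2p-1)$.
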